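# A POLYNOMIAL ON WHICH THE DAI–YUAN CONJUGATE GRADIENT METHOD DIVERGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dai–Yuan conjugate gradient method gives $\liminf\|g_k\|=0$ under the Wolfe conditions if the objective function is bounded below and has a Lipschitz gradient near the initial level set. This paper shows that the Lipschitz condition cannot be dropped, even for polynomials. We give a sum of squares of degree six in four variables, with unbounded level sets, on which the unrestarted method produces $\|g_k\|\to\infty$ from an open set of starting points, although the function values tend to their infimum. This happens for every strong Wolfe line search with $\sigma<1/7$. It also happens for exact line searches, in which case the example applies to the Fletcher–Reeves method too.

**Key words.** unconstrained optimization, conjugate gradient method, Wolfe conditions, global convergence, counterexample

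**AMS subject classifications.** 65K, 90C

## 1. Introduction.

Let $f$ be a smooth function on $\Re^n$ with gradient $g$. To minimize $f$, a conjugate gradient method starts from a point $x_1$ and the direction $d_1=-g_1$, and computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k, \tag{1.1}$$

where $\alpha_k>0$ and $g_k=g(x_k)$. We write $f_k=f(x_k)$ and use the Euclidean norm. The Fletcher–Reeves (FR) method [4] and the Dai–Yuan (DY) method [3] take

$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^T(g_{k+1}-g_k)}. \tag{1.2}$$

They coincide if the line searches are exact, that is, if $\alpha_k$ minimizes $f(x_k+\alpha d_k)$ over $\alpha>0$. To describe inexact searches, put $l_k=g_{k+1}^Td_k/g_k^Td_k$ and let $0<\delta<\sigma<1$. The standard Wolfe conditions are

$$f_k-f_{k+1}\ge-\delta\alpha_kg_k^Td_k \tag{1.3}$$

and $l_k<\sigma$. The strong Wolfe conditions are (1.3) and $|l_k|\le\sigma$. A customary choice for conjugate gradient methods is $\sigma=0.1$.

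Global convergence, in the sense that

$$\liminf_{k\to\infty}\|g_k\|=0, \tag{1.4}$$

was established for the FR method by Zoutendijk [11] and Powell [7] with exact searches, and by Al-Baali [1] with strong Wolfe searches and $\sigma<1/2$. Dai and Yuan [3, Theorem 3.3] obtained (1.4) for their method under the standard Wolfe conditions. They assume that $f$ is bounded below and that $g$ is Lipschitz continuous near the level set $\{x:f(x)\le f_1\}$, and they point out that this set need not be bounded.

On a bounded level set, the Lipschitz condition holds for every $C^2$ function. On an unbounded one it is a real restriction, and one that steepest descent does not need: with Wolfe steps, that method gives (1.4) for every $C^1$ function that is bounded below (see section 4). It is therefore natural to ask whether the DY theorem extends to all smooth functions that are bounded below, or at least to all such polynomials.

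The counterexamples known to us do not decide this question. Powell's examples [7] concern the Polak–Ribière method and have bounded level sets. Thompson's examples [9] for conjugate descent algorithms use singular gradients or a finely terraced function. Dai [2] and Mascarenhas [6] gave polynomial counterexamples for the BFGS method. Varner and Patel [10] showed that several methods which never evaluate $f$ can diverge if $g$ is only locally Lipschitz continuous. Lucambio Pérez and Prudente [5] showed that vector extensions of the FR and DY methods can fail with two objectives.

In this paper, we answer the question negatively by means of the polynomial

$$b^2+(ab-1)^2+a^4(u^2+v^2)+u^4. \tag{1.5}$$

From an open set of starting points, the DY method gives $\|g_k\|\to\infty$ with exact searches, and with any steps that satisfy the strong Wolfe conditions for a fixed $\sigma<1/7$. For every other pair $0<\delta<\sigma<1$, one specific strong Wolfe search fails in the same way.

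The iterates are not prescribed in advance. Instead we show that the method acquires an angular momentum which it never loses. Ryu [8] used the creation and conservation of angular momentum to obtain a trajectory of infinite length for Nesterov's differential equation. Here the main additional work is to bound the growth of the search directions uniformly over the line searches.

## 2. The example.

The example is suggested by a rescaled form of the DY method. Suppose that $l_k<1$ for all $k$ and that no gradient vanishes. Define

$$p_k=\frac{d_k}{-g_k^Td_k},\qquad \tau_k=-\alpha_kg_k^Td_k,\qquad \omega_k=\frac{1-l_{k-1}}{\|g_k\|^2},\qquad S_k=\sum_{i=1}^k\omega_i,$$

with $l_0=0$, $p_0=0$ and $S_0=0$. Then

$$g_k^Tp_k=-1,\qquad g_{k+1}^Tp_k=-l_k. \tag{2.1}$$

By (1.1) and (1.2), we have $\omega_{k+1}d_{k+1}=p_k-\omega_{k+1}g_{k+1}$. The inner product of this vector with $g_{k+1}$ is $-1$. By induction, every $d_k$ is a descent direction, $\tau_k>0$, and

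$$x_{k+1}=x_k+\tau_kp_k,\qquad p_k=p_{k-1}-\omega_kg_k. \tag{2.2}$$

Taking norms gives

$$\|p_k\|^2=\|p_{k-1}\|^2+(1+l_{k-1})\omega_k, \tag{2.3}$$

which is the identity behind (3.13) of [3].

Relations (2.2) describe a particle with momentum $p_k$ that is driven by the force $-g$. If $f$ is invariant under rotations in a plane, the angular momentum in that plane is conserved for any steplengths. We use this to keep the iterates away from the points where the gradient is small.

Write $x=(a,b,u,v)$, $w=ab-1$ and $r=(u^2+v^2)^{1/2}$. For $0<\kappa\le1$, let

$$f(x)=b^2+w^2+a^4r^2+\kappa u^4. \tag{2.4}$$

The case $\kappa=1$ is (1.5). The first two terms form the classical positive polynomial with infimum zero, and they draw the iterates along the valley $(a,1/a,0,0)$. The third term makes the valley steeper as $|a|$ grows. The last term breaks the rotational symmetry, without which the angular momentum would always be zero.

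Let $J_k=u_k(p_k)_v-v_k(p_k)_u$, where the subscripts $u$ and $v$ denote components. This expression is unchanged if $x_k$ is moved along $p_k$. Since $u\,\partial_vf-v\,\partial_uf=-4\kappa u^3v$, it follows from (2.2) that

$$J_k=4\kappa\sum_{i=1}^k\omega_iu_i^3v_i,\qquad |J_k|\le r_k\|p_k\|. \tag{2.5}$$

Finally, at any point where $f\le1/4$ we have $1/2\le ab\le3/2$, and hence

$$|b|,\,|w|\le\sqrt f,\qquad |a|\ge\frac1{2\sqrt f},\qquad r^2\le\frac f{a^4}\le16f^3. \tag{2.6}$$

## 3. Divergence of the method.

Throughout this section the DY method is applied, without restarts, to the function (2.4). We impose the following condition on the line search.

*Assumption* 3.1. For all $k$, we have $f_{k+1}\le f_k$ and $\mu\le l_k\le\nu$, where $\mu$ and $\nu$ are constants such that

$$-1<\mu\le\nu,\qquad 0\le\nu<1,\qquad 3(1+\nu)<4(1+\mu). \tag{3.1}$$

Under this assumption, (2.3) gives

$$\|p_k\|^2\le(1+\nu)S_k\le2S_k. \tag{3.2}$$

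We shall bound $S_k$ by a discrete form of the virial identity of mechanics. The first lemma provides the vector field for that identity. It also shows that $f$ is nearly quadratic along every step that contributes a positive term.

LEMMA 3.2. *Let $0<\eta<1/4$. For every sufficiently small $E>0$, independently of $\kappa$, there is a vector field $\xi$ on $\mathcal L=\{x:f(x)\le E\}$ such that*

$$\|\xi(x)\|\le\frac1{\eta\sqrt E},\qquad \xi(x)^Tg(x)\ge f(x)-2\eta E. \tag{3.3}$$

*Moreover, let $x$ and $x'=x+s$ belong to $\mathcal L$, and put $D=(\xi(x')-\xi(x))^Ts$. Then $D\le\frac32\|s\|^2$. If $D>0$, then also*

$$\left|f(x)-f(x')+\tfrac12(g(x)+g(x'))^Ts\right|\le CE\,(g(x')-g(x))^Ts, \tag{3.4}$$

*where $C$ is an absolute constant.*

*Proof.* Let $X=1/(\eta\sqrt E)$ and $\theta=X/(X+|a|)$, and define

$$\xi(x)=\left(-\frac{\theta a}2,\ \ b-\frac{1-\theta/2}a,\ \ \frac{3u}2,\ \ \frac{3v}2\right).$$

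The first component is at most $X/2$ in modulus, and the others are $O(\sqrt E)$ by (2.6). This gives the first bound in (3.3). The derivatives along $\xi$ of the four terms of (2.4) are

$$\theta b^2+(2-\theta)\frac{bw}a,\qquad(2-\theta)w^2,\qquad(3-2\theta)a^4r^2,\qquad6\kappa u^4.$$

We have $0<\theta<1$, $|bw/a|\le E^{3/2}$ and $(1-\theta)b^2\le|a|b^2/X\le\frac32\eta E$. Thus $\xi^Tg\ge f-\frac32\eta E-2E^{3/2}$, and the second bound follows for small $E$.

Next write $s=(s_a,s_b,s_u,s_v)$ and $R^2=s_b^2+s_u^2+s_v^2$, and let $a'$, $\theta'$ be the values of $a$, $\theta$ at $x'$. We have

$$(\theta'a'-\theta a)s_a\ge\theta\theta's_a^2\ge\frac{s_a^2}{9E|aa'|}.$$

The first inequality is an equality if $aa'>0$, and it follows from $\theta,\theta'<1$ if $aa'<0$. The second holds because $\theta|a|=(1/|a|+1/X)^{-1}\ge1/(3\sqrt E)$, and likewise at $x'$.

As a function of $q=1/a\in\Re$, the quantity $(1-\theta/2)/a$ equals $q-\frac12Xq|q|/(1+X|q|)$, whose derivative lies in $[\frac12,1]$. Its values at $x$ and $x'$ therefore differ by at most $|s_a|/|aa'|$. Hence

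$$D\le-\frac{s_a^2}{18E|aa'|}+\frac{|s_as_b|}{|aa'|}+s_b^2+\frac32(s_u^2+s_v^2).$$

Since $1/|aa'|\le4E$, the second term is at most $\frac12s_b^2+2Es_a^2/|aa'|$. For $E\le1/20$ we obtain

$$D\le\frac32R^2-\frac{s_a^2}{20E|aa'|}\le\frac32\|s\|^2. \tag{3.5}$$

Now suppose that $D>0$. Then $R>0$ and $s_a^2\le30E|aa'|R^2$. Since $R=O(\sqrt E)$, we get $|a'-a|=O(E)(|a|+|a'|)$, so that $a'=a(1+O(E))$. Put

$$Q=a^2s_b^2+a^4(s_u^2+s_v^2)\ge a^2R^2.$$

It follows that

$$s_a=O(\sqrt{EQ}),\qquad |s_b|\le\frac{\sqrt Q}{|a|}\le2\sqrt{EQ},\qquad |s_u|,\,|s_v|\le\frac{\sqrt Q}{a^2}. \tag{3.6}$$

Let $h(t)=f(x+ts)$ for $0\le t\le1$, and let a tilde denote values at $x+ts$. The bounds at the two ends of the segment give

$$\tilde a=a(1+O(E)),\quad \tilde b=O(1/|a|)=O(\sqrt E),\quad \tilde w=O(1),\quad \tilde r=O(\sqrt E/a^2). \tag{3.7}$$

Differentiating twice, we find that

$$\begin{aligned}h''(t)={}&2(\tilde as_b+\tilde bs_a)^2+2\tilde a^4(s_u^2+s_v^2)+2s_b^2+4\tilde ws_as_b\\&+16\tilde a^3s_a(\tilde us_u+\tilde vs_v)+12\tilde a^2\tilde r^2s_a^2+12\kappa\tilde u^2s_u^2.\end{aligned}$$

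By (3.6) and (3.7), the first two terms add up to $2Q+O(EQ)$, and each of the others is $O(EQ)$. Consequently $h'(1)-h'(0)\ge Q$ for small $E$, and

$$h(1)-h(0)-\tfrac12(h'(0)+h'(1))=\int_0^1(\tfrac12-t)h''(t)\,dt=O(EQ).$$

These two relations give (3.4). □

LEMMA 3.3. *Suppose that Assumption* 3.1 *holds. There are constants $K\in(3,4)$ and $E_0\in(0,1/4)$, depending only on $\mu$ and $\nu$, with the following property. If an index $m\ge1$ satisfies*

$$f_m\le E_0,\qquad S_{m-1}\le(2f_m)^{-K}, \tag{3.8}$$

*then the method does not terminate, and*

$$S_k\le f_k^{-K}\quad\text{for all }k\ge m. \tag{3.9}$$

*Proof.* By (3.1), we can choose $K_1$ and $K$ such that

$$3\le\frac{3(1+\nu)}{1+\mu}<K_1<K<4.$$

Since $K>K_1$, we can then choose $\rho\in(1,2)$ close to $1$, and afterwards a small $\eta\in(0,1/4)$, such that

$$\gamma=(1-2\eta\rho)(1-\rho^{-K})-K_1(\rho-1)>0.$$

Take $E_0$ so small that Lemma 3.2 applies to all $E\le2E_0$. We shall reduce $E_0$ twice more, in ways that depend only on these constants. By (3.3) with $E=f(x)$, there is no stationary point with $f(x)\le E_0$. Thus the method does not terminate.

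Suppose that (3.9) fails, and let $k\ge m$ be the first index with $S_k>f_k^{-K}$. Put $E=\rho f_k$, and let $j\ge m$ be the first index with $f_j\le E$. Then $j\le k$ and

$$S_{j-1}\le E^{-K}<\rho^{-K}S_k. \tag{3.10}$$

Here the first inequality follows from (3.8) if $j=m$, and from the minimality of $j$ and $k$ if $j>m$.

Let $\xi$ be the field of Lemma 3.2 for this $E$, and put $\xi_i=\xi(x_i)$ for $j\le i\le k$. Summation by parts in (2.2) gives

$$\sum_{i=j}^k\omega_i\xi_i^Tg_i=\xi_j^Tp_{j-1}-\xi_k^Tp_k+\sum_{i=j}^{k-1}(\xi_{i+1}-\xi_i)^Tp_i. \tag{3.11}$$

By (3.3) and (3.10), the left side is at least $(1-2\eta\rho)(1-\rho^{-K})f_kS_k$. By (3.2) and (3.3), the first two terms on the right add up to at most $3\sqrt{S_k}/(\eta\sqrt{f_k})$. We claim that the remaining terms satisfy

$$(\xi_{i+1}-\xi_i)^Tp_i\le K_1S_k(f_i-f_{i+1}). \tag{3.12}$$

This is clear if the left side is not positive. Otherwise (3.4) applies with $s=\tau_ip_i$. Together with (2.1), it shows that

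$$f_i-f_{i+1}\ge\tau_i\left(\frac{1+\mu}2-2CE\right)\ge\frac{3(1+\nu)}{2K_1}\tau_i$$

if $E_0$ is small enough. On the other hand, Lemma 3.2 and (3.2) give

$$(\xi_{i+1}-\xi_i)^Tp_i\le\tfrac32\tau_i\|p_i\|^2\le\tfrac32(1+\nu)S_k\tau_i.$$

This proves (3.12).

Since $f_j-f_k\le(\rho-1)f_k$, identity (3.11) now yields

$$\gamma f_kS_k\le\frac{3\sqrt{S_k}}{\eta\sqrt{f_k}},\qquad\text{that is,}\qquad S_k\le\frac9{\gamma^2\eta^2}f_k^{-3}.$$

As $K>3$, the last bound is at most $f_k^{-K}$ if $E_0$ is small enough. This contradicts the choice of $k$. □

The inequality $K<4$ has two consequences. The angular momentum changes little once $f_k$ is small, and any nonzero limit of it forces the gradients to grow.

LEMMA 3.4. *Suppose that Assumption* 3.1 *and* (3.8) *hold. Then there is an absolute constant $C_0$ such that*

$$\sum_{i\ge k}\omega_ir_i^4\le C_0f_k^2\quad\text{for all }k\ge m. \tag{3.13}$$

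*In particular, $J_k$ has a limit $J_\infty$. If $J_\infty\ne0$, then*

$$f_k\to0,\qquad\|x_k\|\to\infty,\qquad\|g_k\|\to\infty. \tag{3.14}$$

*Proof.* For $j\ge0$, consider the indices $i\ge k$ with $2^{-j-1}f_k<f_i\le2^{-j}f_k$. By (3.9), their weights $\omega_i$ add up to at most $(2^{-j-1}f_k)^{-4}$. By (2.6), each of them satisfies $r_i^4\le256(2^{-j}f_k)^6$. Their contribution to (3.13) is therefore at most $4096\cdot4^{-j}f_k^2$. Summing over $j$ gives (3.13), and so the series in (2.5) converges absolutely.

Let $J_\infty\ne0$, and suppose that $f_k$ has a positive limit. Then $S_k$ is bounded by (3.9). Since $\omega_k\ge(1-\nu)/\|g_k\|^2$, it follows that $\|g_k\|\to\infty$. However, $p_k$ is bounded by (3.2), so (2.5) shows that $r_k$ is bounded away from zero for large $k$. Since $a_k^4r_k^2\le f_k$, this and (2.6) imply that $x_k$ is bounded. Then $g_k$ is bounded, which is a contradiction.

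Hence $f_k\to0$, and $|a_k|\to\infty$ by (2.6). Finally, the last two components of $g$ are $(2a^4+4\kappa u^2)u$ and $2a^4v$. From (2.5), (2.6), (3.2) and (3.9) we obtain, for $k\ge m$,

$$\|g_k\|\ge2a_k^4r_k\ge\frac1{8f_k^2}\cdot\frac{|J_k|}{\sqrt{2S_k}}\ge\frac{|J_k|}{12}\,f_k^{-(4-K)/2}.$$

The right side tends to infinity. □

It remains to find starting points for which $J_\infty\ne0$. We arrange that the first step descends far into the valley and creates more angular momentum than all later steps can remove.

THEOREM 3.5. *Let $f$ be the polynomial* (1.5), *and let $\mu$ and $\nu$ satisfy* (3.1). *For every sufficiently small $\epsilon>0$, the following holds. If*

$$\|x_1-(2\epsilon^3+2\epsilon^5,\ 2\epsilon^3,\ \epsilon^2,\ \epsilon^3)\|<\epsilon^7 \tag{3.15}$$

*and the steplengths satisfy Assumption* 3.1, *then the DY method does not terminate and* (3.14) *holds.*

*Proof.* The gradient of $f$ is

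$$g=(2wb+4a^3r^2,\ \ 2b+2wa,\ \ 2a^4u+4u^3,\ \ 2a^4v).$$

Uniformly on the ball (3.15), we therefore have

$$g_1=\left(-4\epsilon^3+O(\epsilon^7),\ -4\epsilon^5+O(\epsilon^7),\ 4\epsilon^6+O(\epsilon^{11}),\ O(\epsilon^{15})\right). \tag{3.16}$$

On the ray $x(t)=x_1-tg_1/(4\epsilon^4)$, the quantities $\epsilon a$, $b/\epsilon$, $u/\epsilon^2$ and $v/\epsilon^3$ are affine functions of $t$. Their coefficients differ by $O(\epsilon^2)$ from those of $t$, $t$, $1-t$ and $1$, respectively. Thus the coefficients of the polynomial $H(t)=f(x(t))$ differ by $O(\epsilon^2)$ from those of

$$H_0(t)=(t^2-1)^2+t^4(1-t)^2.$$

We note that $H_0''(0)=-4$ and

$$H_0'(t)=-2t(1-t)\left[2+t(2-2t+3t^2)\right], \tag{3.17}$$

where the factor in brackets is at least $2$ for $t\ge0$.

Let $x_2=x(t_1)$. For small $\epsilon$ and $t\ge2$ we have $ab\ge3$, and so $H(t)\ge4>f_1$. Hence $t_1<2$. There is also an absolute constant $t_0>0$ such that $H''<0$ on $[0,t_0]$ for small $\epsilon$. On $(0,t_0]$ we then have $H'(t)<H'(0)<0$. Since $l_1=H'(t_1)/H'(0)$ lies in $(-1,1)$, it follows that $t_1>t_0$ and that

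$$|H'(t_1)|\le|H'(0)|=O(\epsilon^2).$$

By (3.17), we get $4t_0|1-t_1|\le|H_0'(t_1)|=O(\epsilon^2)$. Consequently

$$f_2=H(t_1)=O(\epsilon^2). \tag{3.18}$$

By (3.16), $S_1=\omega_1=(1+o(1))/(16\epsilon^6)$. Since $K>3$, this and (3.18) show that (3.8) holds with $m=2$ for small $\epsilon$. From (2.5) and (3.13) we obtain

$$J_1=4\omega_1u_1^3v_1=\tfrac14\epsilon^3(1+o(1)),\qquad|J_\infty-J_1|\le4C_0f_2^2=O(\epsilon^4).$$

Thus $J_\infty>0$ for small $\epsilon$, and Lemma 3.4 completes the proof. □

COROLLARY 3.6. *For the polynomial* (1.5), *each of the following unrestarted methods gives $\|g_k\|\to\infty$ from a nonempty open set of starting points:*

(i) *the DY and FR methods with exact line searches;*

(ii) *the DY method with any steplengths that satisfy the strong Wolfe conditions, for given $0<\delta<\sigma<1/7$;*

(iii) *the DY method in which $\alpha_k$ is the least positive steplength with $l_k=\delta$, for given $0<\delta<1$.*

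*The steplengths in* (iii) *satisfy both the standard and the strong Wolfe conditions for every $\sigma\in(\delta,1)$.*

*Proof.* Apply Theorem 3.5 with $(\mu,\nu)$ equal to $(0,0)$, $(-\sigma,\sigma)$ and $(\delta,\delta)$, respectively. The exact steps exist because $f$ is a nonconstant positive polynomial on each search line. The steps in (iii) exist because $f$ is bounded below. They satisfy (1.3) because the derivative along $d_k$ is at most $\delta g_k^Td_k$ throughout the step. □

The ball (3.15) is small. Our last result shows that the failure does not depend on such a special starting point if the coefficient $\kappa$ is small. With $E_0$ as in Lemma 3.3, let

$$\Omega=\{x:\ b^2+w^2+a^4r^2<E_0,\ \ uv\ne0\}.$$

THEOREM 3.7. *Let $\mu$ and $\nu$ satisfy* (3.1), *let $0<\delta<1$, and let $\mathcal C$ be any compact subset of $\Omega$. For every sufficiently small $\kappa>0$, the following holds for the function* (2.4). *If $x_1\in\mathcal C$ and the steplengths satisfy* (1.3) *and Assumption* 3.1, *then the DY method does not terminate and* (3.14) *holds.*

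*Proof.* The constants below do not depend on $\kappa$, on $x_1\in\mathcal C$, or on the steplengths. For small $\kappa$ we have $f_1\le E_0$, so (3.8) holds with $m=1$. Since $f$ is even in $u$ and in $v$, we may assume that $u_1,v_1>0$. By compactness, $\lambda=v_1/u_1$ is bounded and $\omega_1u_1^3v_1\ge c$ for some constant $c>0$.

Choose $E_1>0$ such that $C_0E_1^2\le c/4$ and $E_1\le b^2+w^2$ on $\mathcal C$. The set $I=\{k:f_k\ge E_1\}$ is an initial segment of the indices, and it contains $1$. By (3.9) and (1.3),

$$\sum_{k\in I}\omega_k\le E_1^{-4},\qquad\sum_{k\ge1}\tau_k\le E_0/\delta. \tag{3.19}$$

In view of (2.2) and (3.2), the points $x_k$ with $k\in I$ lie in a fixed bounded set.

Consider the linear function $\zeta(x)=v-\lambda u$. It satisfies

$$\zeta(x_1)=0,\qquad\zeta(g(x))=2a^4\zeta(x)-4\kappa\lambda u^3.$$

Put $Z_k=|\zeta(x_k)|+|\zeta(p_k)|$. By (2.2), there is a constant $C_1$ such that $Z_1\le C_1\kappa\omega_1$ and

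$$Z_k\le(1+C_1\omega_k)(1+\tau_{k-1})Z_{k-1}+C_1\kappa\omega_k\qquad(k\in I,\ k\ge2).$$

This recurrence and (3.19) show that $Z_k=O(\kappa)$ uniformly on $I$. Hence there is a constant $C_2$ such that

$$u_k^3v_k=\lambda u_k^4+u_k^3\zeta(x_k)\ge-C_2\kappa\qquad(k\in I).$$

We split the series (2.5) into its first term, the other terms with index in $I$, and the rest. Applying (3.13) to the rest, we obtain

$$\frac{J_\infty}{4\kappa}\ge c-C_2\kappa E_1^{-4}-C_0E_1^2\ge\frac c2$$

for small $\kappa$. The result follows from Lemma 3.4. □

## 4. Discussion.

The theorem of [3] applies to every polynomial with bounded level sets. Corollary 3.6 shows that there is no choice of $\delta$ and $\sigma$ for which it extends to all polynomials that are bounded below. In our example the function values do approach the infimum. What fails is the stationarity conclusion (1.4), although the gradient at $(a,1/a,0,0)$ has norm $2/|a|$ and so is arbitrarily small in every level set.

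The failure can occupy almost all of a level set. For fixed $a$, the section of $\Omega$ has volume $O(|a|^{-5})$, and $|a|\ge1$ on $\Omega$. Thus $\Omega$ has finite volume. Fix $0<\delta<\sigma<1/7$ and take $(\mu,\nu)=(-\sigma,\sigma)$. By Theorem 3.7, the proportion of starting points in $\{x:f(x)<E_0\}$ from which every strong Wolfe run gives $\|g_k\|\to\infty$ tends to one as $\kappa\to0$.

Periodic restarts remove the difficulty, by an elementary argument. Let $f$ be any $C^1$ function that is bounded below, use the standard Wolfe conditions, and reset $d_k=-g_k$ every $N$ iterations. Suppose that $\|g_k\|\ge c>0$ for all $k$. The increment in (2.3) is $(1-l_{k-1}^2)/\|g_k\|^2$, so $\|p_k\|^2\le N/c^2$. By (1.3) we have $\sum\tau_k<\infty$, and hence $x_k$ converges. It follows that $1-l_k=(g_{k+1}-g_k)^Tp_k\to0$, which contradicts $l_k<\sigma$. Thus the restarted method either terminates or satisfies (1.4). The case $N=1$ is steepest descent.

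We do not know whether four variables and degree six are the least possible. The bound $\sigma<1/7$ comes from the requirement $K<4$ in Lemma 3.4. For larger $\sigma$ we have shown that some strong Wolfe searches fail on (1.5), but not that all of them do.

## REFERENCES

[1] M. Al-Baali, *Descent property and global convergence of the Fletcher–Reeves method with inexact line search*, IMA J. Numer. Anal., 5 (1985), pp. 121–124.

[2] Y. H. Dai, *A perfect example for the BFGS method*, Math. Program., 138 (2013), pp. 501–530.

[3] Y. H. Dai and Y. Yuan, *A nonlinear conjugate gradient method with a strong global convergence property*, SIAM J. Optim., 10 (1999), pp. 177–182.

[4] R. Fletcher and C. Reeves, *Function minimization by conjugate gradients*, Comput. J., 7 (1964), pp. 149–154.

[5] L. R. Lucambio Pérez and L. F. Prudente, *On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization*, preprint, arXiv:2611.37617, 2026.

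[6] W. F. Mascarenhas, *The divergence of the BFGS and Gauss Newton methods*, Math. Program., 147 (2014), pp. 253–276.

[7] M. J. D. Powell, *Nonconvex minimization calculations and the conjugate gradient method*, in Lecture Notes in Math. 1066, Springer-Verlag, Berlin, 1984, pp. 122–141.

[8] E. K. Ryu, *Nesterov flow may travel infinitely long to converge to a minimizer*, preprint, arXiv:2604.06651, 2026.

[9] J. R. Thompson, *Examples of non-convergence of conjugate descent algorithms with exact line-searches*, Math. Programming, 12 (1977), pp. 356–360.

[10] C. Varner and V. Patel, *The challenges of optimization for data science*, preprint, arXiv:2404.09810, 2024.

[11] G. Zoutendijk, *Nonlinear programming, computational methods*, in Integer and Nonlinear Programming, J. Abadie, ed., North-Holland, Amsterdam, 1970, pp. 37–86.
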